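# Graph matching as entropic optimal transport in network time series

Claude

*Autonomous unpublished manuscript*

## Abstract

When the vertex correspondence in a time series of networks is lost, it is commonly rebuilt by graph matching or by optimal transport. We determine what exact graph matching does to two conditionally independent random dot product graphs whose latent positions share a marginal law in dimension $d\le3$. Whatever the joint law, matched vertices lie at latent distance of order $(n\log n)^{-1/4}$, and the rescaled displacements have a conditionally Gaussian limit. This is the local form of entropic optimal transport, with a position-dependent temperature determined by a load-balancing problem for the edge variances. Rescaled graph-matched mirror distances therefore converge to a constant that ignores the dynamics. In dimension three, with motionless latent positions, graph matching recovers almost none of the vertices, while optimal transport recovers almost all of them.

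## 1 Introduction

Many methods for dynamic networks compare each vertex with itself at another time. The Euclidean mirror [2], for example, is built from a distance $d_{MV}$ that depends on the joint law of the latent positions at two times. If vertex identities are unavailable, an alignment must be estimated first, and its errors pass into every later step.

Chen et al. [6] study two ways of estimating it. Graph matching aligns the adjacency matrices, and optimal transport aligns their spectral embeddings. They find that neither helps much in their Atlanta model, whose marginal laws are constant in time. They close by cautioning that $d_{MV}$ on graph-matched data may look like a measure of joint behavior while reflecting only marginals. This leaves a basic question: which coupling of the latent positions does graph matching produce, and is it the one produced by optimal transport?

Most of the theory of graph matching concerns recovery of a planted permutation, from correlated edges [21] or from correlated latent geometry [11, 16, 17, 20]. Without a planted signal, the optimizer still finds substantial agreement, an effect called phantom alignment in [12]. The closest rigorous results are those of Ding, Du and Gong [8] and Du, Gong and Huang [10], who find the leading order of the optimal value for two independent Erdős–Rényi graphs. We know of no earlier limit law for the optimizer in a latent position model.

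We prove such a law. Graph matching can improve its fit to the edge noise by choosing among more permutations, so the noise rewards entropy. The result is a transport plan blurred by a Gaussian kernel, whose covariance we identify. For equal marginals, this proves the caution of [6] with an exact constant. It also shows that matching and transport operate on different scales.

The difficulty is one of precision. Fitting the noise gains an amount of order $n^{3/2}\sqrt{\log n}$, but the displacement law is decided at order $n^{3/2}/\sqrt{\log n}$. When the edge variances are unequal, our moment bounds leave a gap of exactly the latter order. We therefore compare the matching problem, one vertex at a time, with a reference problem that has no geometry, and the unknown term cancels.

Several ingredients have precedents. Balanced loads are due to Hajek [15] (see also [1]), and enter sparse graph alignment in [9, 19]. Our level-set bound follows the idea of the nonhierarchical random energy model [3]. The one-vertex comparison is inspired by the Ghirlanda–Guerra identities [14] and by the invariance of Poisson–Dirichlet weights under independent multipliers.

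**Notation.** We write $[n]=\{1,\dots,n\}$, $S_n$ for its permutations, and $\mathcal O_d$ for the orthogonal group. The matrix $\mathbf Y^\sigma$ has rows $Y_{\sigma(i)}$, and for an $n\times n$ matrix, $B^\sigma_{ij}=B_{\sigma(i)\sigma(j)}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line and may depend on parameters held fixed as $n\to\infty$.

## 2 Matching, transport, and temperature

We write $\mathbf A\sim\mathrm{RDPG}(\mathbf X)$ if $\mathbf A$ is symmetric with zero diagonal and, given $\mathbf X\in\mathbb R^{n\times d}$, its entries above the diagonal are independent Bernoulli$(X_i^\top X_j)$ variables. Throughout, $d$ is fixed, and $\mathbf A\sim\mathrm{RDPG}(\mathbf X)$ and $\mathbf B\sim\mathrm{RDPG}(\mathbf Y)$ are independent given $(\mathbf X,\mathbf Y)$. This describes any two time points of the series in [6]. Graph matching returns any
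$$\hat\sigma\in\arg\min_{\sigma\in S_n}\|\mathbf A-\mathbf B^\sigma\|_F .$$
The problem is equivariant under relabeling, so it does not matter whether the graphs were shuffled first.

### 2.1 The first-order picture

**Proposition 1.** *With probability tending to one,*
$$\|\mathbf X\mathbf X^\top-(\mathbf Y\mathbf Y^\top)^{\hat\sigma}\|_F^2\le\min_\sigma\|\mathbf X\mathbf X^\top-(\mathbf Y\mathbf Y^\top)^{\sigma}\|_F^2+Cn^{3/2}\sqrt{\log n}.$$

The minimum on the right is a transport problem of Gromov–Wasserstein type, and it depends only on the two unlabeled point clouds. If it has order $n^2$, this elementary bound describes the cost of $\hat\sigma$ to leading order. If the marginals agree and $d\le3$, the error term is much larger than the minimum, and a finer analysis is needed.

### 2.2 The limit law

Put $\delta=\delta_n=(n\log n)^{-1/4}$.

**Model 1 (Equal marginals).** Let $D\subset\mathbb R^d$ be compact and convex with nonempty interior, and suppose $0<x^\top y<1$ on $D\times D$. Let $\mu$ be a law on $D$ with a continuous positive density $f$, and let $\Sigma=\int xx^\top d\mu$. The rows of $\mathbf X$ lie in $D$ and are within $\epsilon_n$ of the corresponding points of an i.i.d. sample from $\mu$, for a deterministic $\epsilon_n=o(\delta_n)$. The same holds for $\mathbf Y$. The dependence between $\mathbf X$ and $\mathbf Y$ is arbitrary and may vary with $n$.

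The tolerance $\epsilon_n$ lets us include finely discretized state spaces.

**Definition 1 (Temperature).** Let $v(x,y)=(x^\top y)^2(1-x^\top y)^2$. An *allocation* is a measurable $\theta\ge0$ with $\theta(x,y)+\theta(y,x)=v(x,y)$. Its *load* is the function $x\mapsto\int\theta(x,y)\,d\mu(y)$. The loads form a weakly compact convex subset of $L^2(\mu)$, so there is a unique load $\lambda$ of least norm. For $d\le3$, the *temperature* is
$$\tau(x)=\sqrt{\frac{2\lambda(x)}{4-d}} .$$

**Theorem 1.** *Assume Model 1 with $d\le3$. Let $\hat W\in\mathcal O_d$ minimize $\sum_i|WY_{\hat\sigma(i)}-X_i|^2$, and set*
$$Z_i=(n\log n)^{1/4}\big(\hat WY_{\hat\sigma(i)}-X_i\big).$$
*For every continuous $\varphi$ with $|\varphi(x,z)|\le C(1+|z|^2)$,*
$$\frac1n\sum_{i=1}^n\varphi(X_i,Z_i)\xrightarrow{\ \mathbb P\ }\mathbb E\,\varphi(X,Z),\qquad X\sim\mu,\quad Z\mid X\sim\mathcal N\big(0,\tau(X)\Sigma^{-1}\big).$$
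*Moreover, with $\mathbf P=\mathbf X\mathbf X^\top$ and $\mathbf Q=\mathbf Y\mathbf Y^\top$,*
$$\|\mathbf A-\mathbf B^{\hat\sigma}\|_F^2=\sum_{i\ne j}\big[P_{ij}(1-P_{ij})+Q_{ij}(1-Q_{ij})\big]-\Big(\sqrt{8(4-d)}\;\mathbb E\sqrt{\lambda(X)}+o_{\mathbb P}(1)\Big)n^{3/2}\sqrt{\log n}.$$

In the original units, the limiting kernel is proportional to
$$\exp\Big(-\frac{(y-x)^\top\Sigma(y-x)}{2\varepsilon_n(x)}\Big),\qquad \varepsilon_n(x)=\frac{\tau(x)}{\sqrt{n\log n}} .$$
This is the Gibbs kernel of entropic optimal transport [7] with quadratic cost and regularization $\varepsilon_n(x)$.

The temperature is constant when the edge variances are comparable. Suppose $\max v\le2\min v$, and put $v_1(x)=\int v(x,y)\,d\mu(y)$ and $\bar v=\int v_1\,d\mu$. The allocation $\frac12[v(x,y)+v_1(y)-v_1(x)]$ has constant load $\bar v/2$. Every load has mean $\bar v/2$, so this one is optimal and $\tau\equiv\sqrt{\bar v/(4-d)}$. Theorem 1 does not need this assumption.

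## 3 Consequences for mirrors and vertex recovery

Let $\hat{\mathbf X},\hat{\mathbf Y}$ be the $d$-dimensional adjacency spectral embeddings, and define
$$\hat d_{MV}^2(\mathbf U,\mathbf V)=\min_{W}\tfrac1n\|\mathbf U-\mathbf VW\|_2^2,\qquad \text{proc-}\hat W_2^2(\mathbf U,\mathbf V)=\min_{W,\sigma}\tfrac1n\|\mathbf U-\mathbf V^\sigma W\|_F^2 .$$

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\sqrt{n\log n}\;\hat d^2_{MV}(\hat{\mathbf X},\hat{\mathbf Y}^{\hat\sigma})\xrightarrow{\ \mathbb P\ }\frac{\mathbb E\,\tau(X)}{\lambda_{\min}(\Sigma)}>0,\qquad \sqrt{n\log n}\;\text{proc-}\hat W_2^2(\hat{\mathbf X},\hat{\mathbf Y})\xrightarrow{\ \mathbb P\ }0 .$$

The first limit is the same whether the vertices stand still or are resampled independently.

Consider the Atlanta model of [6], a lazy random walk started from the uniform law on $N$ equally spaced points of $[0.1,0.9]$. If $N\gg(n\log n)^{1/4}$, every pair of distinct times satisfies Model 1. After pairwise graph matching, each off-diagonal entry of the rescaled distance matrix has the same limit, regardless of the jump probabilities and the changepoint. The limit is a regular simplex. This is the geometry that [6] finds after uniform shuffling, here shrunk by a factor of order $\delta_n$.

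We next take the case most favorable to recovery, in which nothing moves.

**Theorem 2.** *Assume Model 1 with $\epsilon_n=0$ and $\mathbf Y=\mathbf X$. Let $\tilde\sigma$ attain $\text{proc-}\hat W_2(\hat{\mathbf X},\hat{\mathbf Y})$. In probability:*

1. *the fraction of $i$ with $\hat\sigma(i)=i$ tends to $0$ if $d\le3$, and to $1$ if $d\ge5$;*
2. *the fraction of $i$ with $\tilde\sigma(i)=i$ tends to $1$ if $d\ge3$.*

In dimension three, the correspondence is thus recoverable, yet the global optimum of graph matching misses almost all of it.

## 4 Conclusion and discussion

Without edge correlation, low-dimensional graph matching acts as a regularized transport method whose regularization is set by the edge noise. The resulting loss of joint information belongs to the objective itself, so solving the matching problem more accurately does not remove it.

Our results concern the exact optimizer in dense graphs. They do not cover the output of heuristics, the critical dimension $d=4$, or the displacement law for unequal marginals. The proof compares every near-optimal alignment with a single reference problem, and this may also be useful in those settings.

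## Appendix A. Proofs of the results

### A.1 Proof of Proposition 1

Let $\bar{\mathbf A},\bar{\mathbf B}$ be the adjacency matrices minus their conditional means. Put
$$\ell(\sigma)=\tfrac14\|\mathbf P-\mathbf Q^\sigma\|_F^2,\qquad \Xi(\sigma)=\sum_{i<j}\bar A_{ij}\bar B^\sigma_{ij}.$$
Graph matching maximizes $\sum_{i<j}A_{ij}B^\sigma_{ij}$. Entrywise,
$$AB^\sigma=\big[\tfrac12P^2+\tfrac12(Q^\sigma)^2+\bar AP+\bar B^\sigma Q^\sigma\big]-\tfrac12(P-Q^\sigma)^2+\bar A\bar B^\sigma+(\bar B^\sigma-\bar A)(P-Q^\sigma).$$
The bracket sums to a quantity $C_{A,B}$ that does not depend on $\sigma$. With probability tending to one, $\|\bar{\mathbf A}\|_2+\|\bar{\mathbf B}\|_2\le C\sqrt n$. Since $\mathbf P-\mathbf Q^\sigma$ has rank at most $2d$, uniformly in $\sigma$,
$$\sum_{i<j}A_{ij}B^\sigma_{ij}=C_{A,B}-\ell(\sigma)+\Xi(\sigma)+O\big(n+\sqrt{n\ell(\sigma)}\big).\tag{1}$$
Hoeffding's inequality and a union bound give $\max_\sigma|\Xi(\sigma)|\le Cn^{3/2}\sqrt{\log n}$ with probability tending to one. As $\ell\le n^2$, the proposition follows. ∎

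### A.2 Reduction to a Gaussian field

Sections A.2–A.6 prove Theorem 1. We call the vertices of $\mathbf A$ *rows* and those of $\mathbf B$ *columns*. Set
$$\kappa=n\delta^2,\qquad M=\lceil n\delta^d\rceil,\qquad h=\log M,\qquad t=\sqrt{2h},\qquad q(z)=\tfrac12z^\top\Sigma z .$$
Then $\kappa n=n^{3/2}/\sqrt{\log n}$, $M\ge n^{1/5}$ for large $n$, and $h\sim(1-d/4)\log n$. For a given $W\in\mathcal O_d$, write $z_{ik}=(WY_k-X_i)/\delta$ and $z_i(\sigma)=z_{i\sigma(i)}$.

We use two cubic grids: *blocks* of side $n^{-1/20}$, and *cells* of side $\eta\delta$, where $\eta<1/2$ is a small constant. Block $\alpha$ contains $n_\alpha$ rows.

Let $\mathcal W$ be a $1/n$-net, of polynomial size, of the set of $W$ for which $\mu$ and its image under $W$ are within Wasserstein 2-distance $n^{-1/5}$. Every limit point of such matrices preserves $\mu$. Extending $f$ by zero, we therefore have $\|f\circ W^{-1}-f\|_{L^1}\to0$ uniformly on $\mathcal W$.

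The following hold with probability tending to one.

* **(R1)** $\mathbf X^\top\mathbf X/n=\Sigma+o(1)$, and after renumbering the columns, $\max_i|Y_i-X_i|=o(\delta)$.
* **(R2)** For all $W\in\mathcal W\cup\{I\}$, every cell $b$ contains $n\mu(b)+o(M)$ of the $X_i$ and $n\mu(W^{-1}b)+o(M)$ of the $WY_k$.

For (R1) with $d=2,3$, we use [13, Theorem 1.1]. For a density bounded above and below on a bounded connected Lipschitz domain, it bounds the $\infty$-transport distance to the empirical measure by $O((\log n)^{3/4}n^{-1/d})$ with high probability. For $d=1$, use the Dvoretzky–Kiefer–Wolfowitz inequality. Statement (R2) is Bernstein's inequality, applied to cells shrunk or enlarged by $\epsilon_n$.

We condition on latent positions satisfying (R1) and (R2). It follows from (R2) that $\sum_\alpha|n_\alpha/n-\mu(\alpha)|\to0$, and that for each $\gamma>0$,
$$\sum_ke^{-\gamma|z_{ik}|^2}\le C_\gamma M.\tag{2}$$
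Also, all but $n^{9/10}$ rows are *interior*, meaning at distance at least $\delta\log^2n$ from $\partial D$ and from all block boundaries.

**Lemma 1.** *With $W=I$, every $\sigma$ satisfies $\ell(\sigma)/\kappa\le(1+o(1))\sum_iq(z_i(\sigma))+o(n)$. If instead $W$ minimizes $\sum_i|z_i(\sigma)|^2$, then $\ell(\sigma)/\kappa\ge c\sum_i|z_i(\sigma)|^2$. If in addition $\ell(\sigma)=o(n^2)$, then $\ell(\sigma)/\kappa\ge(1-o(1))\sum_iq(z_i(\sigma))$.*

*Proof.* For any $n\times d$ matrix $\mathbf V$, put $\mathbf U=\mathbf V-\mathbf X$, $\mathbf S=(\mathbf X^\top\mathbf X+\mathbf V^\top\mathbf V)/2$ and $\mathbf T=\mathbf X^\top\mathbf X-\mathbf S$. The symmetric part of $\mathbf X^\top\mathbf V$ is $\mathbf S-\mathbf U^\top\mathbf U/2$. Call its skew part $\mathbf K$. Expanding gives
$$\tfrac14\|\mathbf X\mathbf X^\top-\mathbf V\mathbf V^\top\|_F^2=\tfrac12\|\mathbf T\|_F^2+\tfrac12\langle\mathbf S,\mathbf U^\top\mathbf U\rangle-\tfrac18\|\mathbf U^\top\mathbf U\|_F^2-\tfrac12\|\mathbf K\|_F^2 .$$
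Let $\mathbf V$ have rows $WY_{\sigma(i)}$. For $W=I$, (R1) gives $\|\mathbf T\|_F=o(n\delta)$ and $\mathbf S=n(\Sigma+o(1))$. This proves the first claim.

If $\mathbf V$ is optimally rotated, then $\mathbf X^\top\mathbf V$ is symmetric positive semidefinite. Thus $\mathbf K=0$ and $\mathbf U^\top\mathbf U\preceq2\mathbf S$, and we recover an inequality of the type in [18]:
$$\tfrac14\|\mathbf X\mathbf X^\top-\mathbf V\mathbf V^\top\|_F^2\ge\tfrac14\langle\mathbf S,\mathbf U^\top\mathbf U\rangle\ge cn\|\mathbf U\|_F^2 .\tag{3}$$
Completing the square in $\mathbf T$ also gives $\ell\ge\frac12\langle\mathbf X^\top\mathbf X,\mathbf U^\top\mathbf U\rangle-\frac14\|\mathbf U\|_F^4$. When $\ell=o(n^2)$, (3) gives $\|\mathbf U\|_F^2=o(n)$, and the last claim follows. ∎

Choose a representative point of $D$ in each block that meets $D$. For $i,j\in[n]$, including $i=j$, let $v_{ij}$ be the value of $v$ at the representatives of their blocks. Among all $\theta_{ij}\ge0$ with $\theta_{ij}+\theta_{ji}=v_{ij}$, minimize $\sum_i\lambda_i^2$, where $\lambda_i=\sum_j\theta_{ij}$. By convexity and averaging, we may take $\theta_{ij}$ to depend only on the two blocks. Define
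$$\pi_{ij}=\theta_{ij}/\lambda_i,\qquad \tau_i=\sqrt{\lambda_i}/(\kappa t).$$
We write $\tau_\alpha$ for the common value of $\tau_i$ on block $\alpha$.

**Lemma 2.** *We have $c\le\tau_i\le C$, $\sum_j\pi_{ij}=1$, $\pi_{ij}\le C/n$ and $\pi_{ij}+\pi_{ji}\ge c/n$. If $\pi_{ij}>0$, then $\tau_j\ge\tau_i$. The empirical law of $(X_i,\tau_i)$ converges to the law of $(X,\tau(X))$.*

*Proof.* If $\theta_{ij}>0$ and $\lambda_i>\lambda_j$, moving a little mass to $\theta_{ji}$ lowers the objective. This proves the monotonicity claim. On the set $I$ of rows of least load, it gives $\sum_{i\in I}\lambda_i\ge\frac12\sum_{i\in I}\sum_jv_{ij}$. Hence $cn\le\lambda_i\le n$ for all $i$, and the stated bounds follow.

Let $\lambda^{(n)}$ be the step function equal to $\lambda_i/n$ on the block of $i$, and zero on empty blocks. Average an optimal continuum allocation over pairs of blocks and rescale by factors $1+o(1)$. This gives a discrete allocation, so Jensen's inequality yields $\|\lambda^{(n)}\|\le\|\lambda\|+o(1)$ in $L^2(\mu)$.

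Conversely, rescale $\theta_{ij}$ by $v(x,y)/v_{ij}$, and split $v$ equally on pairs involving an empty block. This gives a continuum allocation whose load $\lambda'$ satisfies $\|\lambda'-\lambda^{(n)}\|\to0$. Minimality of $\lambda$ gives $\|\lambda'-\lambda\|^2\le\|\lambda'\|^2-\|\lambda\|^2\to0$. Finally, $\tau_i^2=(\lambda_i/n)\log n/(2h)$ and $\log n/(2h)\to2/(4-d)$. ∎

Let $g_{ij}(k,l)$, for $i,j,k,l\in[n]$, be independent standard Gaussians. For any map $\sigma:[n]\to[n]$, set
$$N_i(\sigma)=\sum_j\sqrt{\pi_{ij}}\,g_{ij}(\sigma(i),\sigma(j)),\qquad G(\sigma)=t\sum_i\tau_iN_i(\sigma).$$
For two maps $\sigma,\sigma'$, let $S=\{i:\sigma(i)=\sigma'(i)\}$ and $r_i=\sum_{j\in S}\pi_{ij}$. The fields $N_1,\dots,N_n$ are independent, and
$$\operatorname{Cov}(N_i(\sigma),N_i(\sigma'))=\mathbf 1_{i\in S}\,r_i,\qquad \operatorname{Cov}(\kappa G(\sigma),\kappa G(\sigma'))=\tfrac12\sum_{i,j\in S}v_{ij}.$$
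Let $\Omega=\{\sigma\in S_n:\ell(\sigma)\le n^{3/2}\log n\}$. By Proposition 1 and (R1), $\hat\sigma\in\Omega$ with probability tending to one.

**Lemma 3.** *Fix a nonempty $\Omega'\subseteq\Omega$ and a function $\psi:\Omega'\to\mathbb R$. Except with probability smaller than every power of $1/n$,*
$$\max_{\Omega'}(\Xi/\kappa+\psi)=\mathbb E\max_{\Omega'}(G+\psi)+o(n).$$
*The error and probability bounds are uniform in $\Omega'$ and $\psi$.*

*Proof.* Given $\mathbf A$, the covariance of $\Xi(\sigma)$ and $\Xi(\sigma')$ is $\sum_eQ_e(1-Q_e)\bar A_{\sigma^{-1}e}\bar A_{\sigma'^{-1}e}$, summed over unordered pairs $e$. Each entry of $\mathbf A$ occurs in at most two terms. By McDiarmid's inequality and a union bound, with probability at least $1-e^{-n}$ all these covariances are within $Cn^{3/2}\sqrt{\log n}$ of their means. Each mean is
$$\sum_{i<j,\ i,j\in S}P_{ij}(1-P_{ij})Q^\sigma_{ij}(1-Q^\sigma_{ij})+O(n),$$
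where the error accounts for transposed pairs. On $\Omega$ we have $\sum_{i,j}|P_{ij}-Q^\sigma_{ij}|\le n^{7/4}\log n$. The covariances therefore agree with those of $\kappa G$ up to $O(n^{39/20})$.

Fix such an $\mathbf A$. Replace the entries of $\bar{\mathbf B}$ one at a time by Gaussians with the same variances, as in [5], in the function $u^{-1}\log\sum_\sigma e^{u(\Xi+\kappa\psi)}$. Its third derivatives are $O(u^2)$, and it is within $u^{-1}\log n!$ of the maximum. With $u=n^{-1/3}$, the expected maximum changes by $O(n^{4/3}\log n)$.

Next we use Chatterjee's bound [4]: if two Gaussian vectors in $\mathbb R^J$ have equal means, and their mean squared increments differ by at most $\gamma$, then their expected maxima differ by at most $\sqrt{\gamma\log J}$. Passing to $\kappa G$ therefore costs $O(n^{59/40}\sqrt{\log n})$.

Finally, McDiarmid's inequality in $\mathbf B$ places $\max(\Xi+\kappa\psi)$ within $n^{4/3}$ of its mean, except with probability $2e^{-cn^{2/3}}$. All three errors are $o(\kappa n)$. ∎

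### A.3 Intermediate systems and rough bounds

Fix $W\in\mathcal W\cup\{I\}$ and a constant $\beta$ with $\beta\tau_i\ge2$ for all $i$. A *system* consists of an ordered list of *assigned* rows, and for each assigned row $i$, weights $w_i(k\mid\sigma)\ge0$, $k\in[n]$. These weights depend only on the values of $\sigma$ at earlier rows of the list. The other rows are *free*.

A configuration has $\sigma(i)\in[n]$ at assigned rows and $\sigma(i)\in[M]$ at free rows. At free rows we set $z_i(\sigma)=0$. Define
$$H(\sigma)=G(\sigma)+\sum_{i\text{ assigned}}\tau_i\log w_i(\sigma(i)\mid\sigma),\qquad F=\frac1\beta\,\mathbb E\log\sum_\sigma e^{\beta H(\sigma)} .$$
Configurations with a zero weight are discarded. Brackets $\langle\cdot\rangle$ average over independent $\sigma,\sigma'$ from the Gibbs law proportional to $e^{\beta H}$, and $\mathrm{Ent}$ is the entropy of that law. The *reference system* has no assigned rows, and we call its value $F_0$.

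A system is *$K$-admissible* if every retained partial assignment can be continued, every nonzero weight is at least $e^{-n}$, and
$$w_i(k\mid\sigma)\le\bar w_i\,e^{-|z_{ik}|^2/K},\qquad \bar w_i\ge1,\qquad \sum_i\log\bar w_i\le Kn .$$
Put
$$E_*=t^2\sum_i\tau_i,\qquad \operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}\pi_{ij}=\sum_{i\in S}(1-r_i).$$
The next lemma shows that a set with a small cut is nearly a union of blocks.

**Lemma 4.** *Let $s_\alpha$ be the fraction of block $\alpha$ lying in $S$, and let $p_\alpha=\min(s_\alpha,1-s_\alpha)$. Let $S^*$ be the union of the blocks with $s_\alpha>1/2$. Then*
$$|S\triangle S^*|\le\sum_\alpha n_\alpha p_\alpha^{3/4}\le C\sqrt{n\operatorname{cut}(S)} .$$

*Proof.* The first inequality holds because $|S\triangle S^*|=\sum n_\alpha p_\alpha$. Suppose $\alpha,\alpha'$ are both inside or both outside $S^*$. Then $s_\alpha(1-s_{\alpha'})$ and $s_{\alpha'}(1-s_\alpha)$ are at least $\frac12\min(p_\alpha,p_{\alpha'})$. Since $\pi_{ij}+\pi_{ji}\ge c/n$, the sum of $n_\alpha n_{\alpha'}\min(p_\alpha,p_{\alpha'})$ over such pairs is at most $Cn\operatorname{cut}(S)$.

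Let $m(u)=\sum_\alpha n_\alpha\mathbf 1\{p_\alpha>u\}$. Splitting $m$ into its parts inside and outside $S^*$ gives $\int_0^1m^2\le Cn\operatorname{cut}(S)$. Now apply Cauchy–Schwarz to $\sum n_\alpha p_\alpha^{3/4}=\frac34\int_0^1u^{-1/4}m(u)\,du$. ∎

**Lemma 5.** *We have $F_0\ge E_*-C_0n$, with $C_0$ independent of $\beta$.*

*Proof.* It suffices to bound $\mathbb E\max_{[M]^n}G$ from below. Let $t_0^2=2(h-C_*)$, with $C_*$ chosen later. Define a planted law by picking $\sigma^*\in[M]^n$ uniformly and adding $t_0\sqrt{\pi_{ij}}$ to each $g_{ij}(\sigma^*(i),\sigma^*(j))$. Under this law, the expected maximum is at least $tt_0\sum\tau_i\ge E_*-2C_*\sum\tau_i$.

Let $\mathrm{KL}$ be the relative entropy of the planted law with respect to the original one. The maximum is $C\sqrt{n\log n}$-Lipschitz in $g$. By the Gaussian transport-entropy inequality, its two expectations differ by at most $C\sqrt{n\log n\cdot\mathrm{KL}}$. It is enough to show that $\mathrm{KL}=O(n^{9/10})$.

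The likelihood ratio is $M^{-n}\sum_\sigma\exp(t_0\sum_iN_i(\sigma)-nt_0^2/2)$. Condition on $\sigma^*$ and on the shifted coordinates, and apply Jensen's inequality to the others. Grouping $\sigma$ by its agreement set $S$ with $\sigma^*$ gives
$$\mathrm{KL}\le\mathbb E\log\sum_{S\subseteq[n]}\exp\Big(t_0R(S)-\tfrac12t_0^2\operatorname{cut}(S)-C_*|S|\Big),\qquad R(S)=\sum_{i,j\in S}\sqrt{\pi_{ij}}\,\tilde g_{ij},$$
where the $\tilde g_{ij}$ are independent standard Gaussians.

Choose $c_1$ so that $|S|\le c_1n$ implies $\sum_{i,j\in S}\pi_{ij}\le|S|/4$. The term for such an $S$ has mean $\exp(t_0^2\sum_{i,j\in S}\pi_{ij}-h|S|)\le M^{-|S|/2}$. These terms have total mean at most $\exp(nM^{-1/2})\le\exp(n^{9/10})$.

For larger sets, let $\tilde N_i=\sum_j\sqrt{\pi_{ij}}\tilde g_{ij}$. Except with superpolynomially small probability, all $S$ and all blocks $\alpha$ satisfy
$$\Big|\sum_{i\in S,j\notin S}\sqrt{\pi_{ij}}\tilde g_{ij}\Big|\le2\sqrt{n\operatorname{cut}(S)},\qquad \Big|\sum_{i\in\alpha}\tilde N_i\Big|\le\sqrt n\log n,\qquad\sum_{i\in\alpha}\tilde N_i^4\le4n_\alpha+\sqrt n .$$
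The first two are Gaussian union bounds. The third is Bernstein's inequality after truncating $\tilde N_i$ at $\log n$.

There are $O(n^{3/20})$ blocks. Hölder's inequality in each block gives
$$\sum_{i\in S}\tilde N_i\le\sum_{i\in S^*}\tilde N_i+\sum_{i\in S\triangle S^*}|\tilde N_i|\le n^{3/4}+C\sum_\alpha n_\alpha p_\alpha^{3/4}.$$
By Lemma 4, $R(S)\le C\sqrt{n\operatorname{cut}(S)}+n^{3/4}$. Hence $t_0R(S)-\frac12t_0^2\operatorname{cut}(S)\le C'n$, with $C'$ independent of $C_*$. Take $C_*=(C'+1)/c_1$. The sets with $|S|>c_1n$ then contribute at most $1$ in total. The exceptional event contributes $o(1)$ to the expectation, because the logarithm has polynomially bounded $L^2$ norm. ∎

For any system, define
$$e_i=\mathbb E\big\langle|N_i(\sigma)/t-1|+\mathbf 1_{i\in S}(1-r_i)\big\rangle .$$

**Lemma 6.** *Every $K$-admissible system has $F\le E_*+Cn$. If also $F\ge E_*-K'n$, then*
$$\mathbb E\,\mathrm{Ent}\le Cn,\qquad\mathbb E\Big\langle\sum_i|z_i|^2\Big\rangle\le Cn,\qquad \mathbb E\langle\operatorname{cut}(S)\rangle\le\sum_ie_i\le Cn/t .$$
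*For given $K$ and $K'$, the constant $C$ does not depend on $\beta$.*

*Proof.* Put $\zeta_i=tN_i+\frac14(N_i-t)^2-|z_i|^2/(2K)$. Let $I=\{i:\tau_i>u\}$. By Lemma 2, the variables $\zeta_i$ with $i\in I$ depend only on $\sigma|_I$. Since $\mathbb Ee^{tN_i+(N_i-t)^2/4}=\sqrt2M$, inequality (2) gives
$$\mathbb E\log\sum_{\sigma|_I}\exp\sum_{i\in I}\zeta_i\le|I|(t^2+C).$$
The logarithm is at least $\langle\sum_I\zeta_i\rangle$. When $I=[n]$, the Gibbs variational principle shows that it is at least $\langle\sum_I\zeta_i\rangle+\mathrm{Ent}$. Integrate over $u>0$, and use $H\le\sum_i\tau_i(tN_i-|z_i|^2/K)+Cn$. This yields
$$\mathbb E\Big[\langle H\rangle+\tau_{\min}\mathrm{Ent}+c\sum_i\big\langle(N_i-t)^2+|z_i|^2\big\rangle\Big]\le E_*+Cn .$$
Now $F=\mathbb E[\langle H\rangle+\mathrm{Ent}/\beta]$ and $1/\beta\le\tau_{\min}/2$. We obtain the bounds on $F$, $\mathrm{Ent}$ and $\sum|z_i|^2$. By Cauchy–Schwarz, we also obtain $\mathbb E\langle\sum_i|N_i-t|\rangle\le Cn$.

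It remains to bound the cut. Let primes denote evaluation at $\sigma'$, and define
$$\Pi(\sigma,\sigma')=\prod_{i\notin S}\frac{e^{-|z_i|^2-|z_i'|^2}}{M^2}\,e^{t(N_i+N_i')-t^2}\ \prod_{i\in S}\frac{e^{-|z_i|^2}}{M}\exp\frac{t(N_i+N_i')-t^2}{1+r_i}.$$
For a fixed pair, the Gaussian factors are independent and have mean one. By (2), $\mathbb E\sum_{\sigma,\sigma'}\Pi\le C^n$, so $\mathbb E\langle\log\Pi\rangle\le Cn$. On the other hand,
$$\log\Pi\ge h\sum_{i\in S}\frac{1-r_i}{1+r_i}-\sum_i\big(t|N_i-t|+t|N_i'-t|+|z_i|^2+|z_i'|^2\big).$$
Thus $\frac h2\mathbb E\langle\operatorname{cut}(S)\rangle\le Ctn$. Together with the bound on $\sum|N_i-t|$, this gives $\sum_ie_i\le Cn/t$. ∎

### A.4 Assigning one row

This is the main step. It shows that replacing $M$ unweighted choices by columns of total weight $M$ changes $F$ very little.

Extend a system by assigning one free row $i$, and assume both systems are $K$-admissible. Let $\Delta=\beta(F_{\rm new}-F_{\rm old})$. Evaluate $e_i$ in the old system, and likewise
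$$e_i'(R)=\mathbb E\Big\langle\mathbf 1_{i\in S}\,\frac1M\sum_{k:|z_{ik}|\le R}\big|w_i(k\mid\sigma)-w_i(k\mid\sigma')\big|\Big\rangle .$$

**Lemma 7.** *The following hold for large $n$, uniformly over such extensions.*

*(a) Suppose the new weights sum to $M$, vanish when $|z_{ik}|>K$, and are at most $\bar w\in[1,M^{1/4}]$. Then $\Delta\ge-C(1+\log\bar w)$. For fixed $\bar w$ and $\varepsilon>0$, also $\Delta\ge-\varepsilon-C_{\varepsilon,\bar w}\,e_i$.*

*(b) Suppose the new weights sum to at most $M$, and $\bar w_i\le K$. Then $\Delta\le C$. For each $\varepsilon>0$ there is an $R$ such that $\Delta\le\varepsilon+C_\varepsilon(e_i+e_i'(R))$.*

*Proof.* **Step 1: Laplace transforms.** Let $\xi_k$ collect $g_{ii}(k,k)$ and all $g_{ij}(k,\cdot)$, $g_{ji}(\cdot,k)$ with $j\ne i$. These vectors are i.i.d. in $k$. Let $\mathbb E'$ and $\mathbb P'$ refer to them, with all other Gaussians held fixed.

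In the old system, the sum of $e^{\beta H}$ over configurations with $\sigma(i)=k$ is $\mathcal Z(\xi_k)$, for a single function $\mathcal Z$. Let $\langle\cdot\rangle_\xi$ be the corresponding conditional Gibbs average. Put $\nu=\beta\tau_i\ge2$ and $w_k=w_i(k\mid\sigma)$. The old and new partition functions are
$$\mathcal Z_0=\sum_{k\le M}\mathcal Z(\xi_k),\qquad\mathcal Z_1=\sum_{k\le n}\mathcal Z(\xi_k)\langle w_k^\nu\rangle_{\xi_k}.$$
With $L_j(s)=\mathbb E'e^{-s\mathcal Z_j}$,
$$\Delta=\mathbb E\int_0^\infty(L_0-L_1)\,\frac{ds}s .\tag{4}$$
Write $\chi(y)=1-e^{-y}$ and $y=s\mathcal Z(\xi)$, and set
$$\Lambda_0=M\,\mathbb E'\chi(y),\qquad\Lambda_{1,k}=\mathbb E'\chi\big(y\langle w_k^\nu\rangle_\xi\big),\qquad\Lambda_1=\sum_k\Lambda_{1,k}.$$
Then $L_0=(1-\Lambda_0/M)^M$ and $L_1=\prod_k(1-\Lambda_{1,k})$. In particular, $1-\Lambda_j\le L_j\le e^{-\Lambda_j}$. Define $s_1$ by $\Lambda_0(s_1)=\sqrt M$.

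**Step 2: growth of $\Lambda_0$.** The function $\log\mathcal Z$ is $Ct$-Lipschitz in $\xi$. Let $\bar\Phi$ be the standard normal tail. For $s\le s_1$ we have $\mathbb P'(y>1)\le2M^{-1/2}$, so this probability equals $\bar\Phi(a)$ for some $a\ge ct$. Gaussian isoperimetry gives, for $x\ge0$,
$$\mathbb P'(\log y>x)\le\bar\Phi\big(a+x/(Ct)\big)\le e^{-cx}\,\mathbb P'(y>1).$$
Choose a constant $y_0$ with $\mathbb P'(y>y_0)\le\frac12\mathbb P'(y>1)\le0.8\,\mathbb E'\chi(y)$. Since $\chi(2y)-\chi(y)=e^{-y}\chi(y)$, we get $\Lambda_0(2s)\ge(1+0.2e^{-y_0})\Lambda_0(s)$.

Consequently, within $s\le s_1$, each dyadic range of $\Lambda_0$ has $ds/s$-measure at most $C$. Also, for some $\gamma>0$,
$$x\Lambda_0(s)\le\Lambda_0(xs)\le Cx^\gamma\Lambda_0(s)\qquad(0<x\le1,\ s\le s_1).\tag{5}$$
The first inequality is concavity and holds for all $s$.

**Step 3: the rough bounds.** In case (a), at most $CM$ weights are nonzero. So for every configuration, at least $M/(2\bar w)$ of them exceed a constant $c$. By concavity,
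$$\Lambda_1\ge\sum_k\mathbb E'\langle\chi(yw_k^\nu)\rangle_\xi\ge c\Lambda_0/\bar w.\tag{6}$$
In case (b), (5) and (2) give, for $s\le s_1$,
$$\Lambda_{1,k}\le Ce^{-c|z_{ik}|^2}\Lambda_0/M,\qquad\Lambda_1\le C\Lambda_0 .\tag{7}$$

The range $s>s_1$ is negligible in the direction we need. To see this, use
$$\int_{s_1}^\infty e^{-s\mathcal Z_j}\frac{ds}s\le e^{-s_1\mathcal Z_j}\log\Big(1+\frac1{s_1\mathcal Z_j}\Big).$$
The logarithm has $L^2$ norm at most $n^C$, because $1/s_1\le\sqrt M\,\mathbb E'\mathcal Z$ and nonzero weights lie between $e^{-n}$ and $e^{Kn}$. Moreover, $L_0(s_1)\le e^{-\sqrt M}$, and in case (a), $L_1(s_1)\le e^{-cM^{1/4}}$. By Cauchy–Schwarz, the corresponding integrals have expectation $o(1)$.

For $s\le s_1$, we have
$$L_0-L_1\ge-\min(\Lambda_0,e^{-c\Lambda_0/\bar w})\ \text{ in (a)},\qquad L_0-L_1\le\min(C\Lambda_0,e^{-\Lambda_0})\ \text{ in (b)}.$$
Summing over dyadic ranges proves both rough bounds.

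From now on, the weights are bounded by a constant. The same summation lets us restrict (4) to $1/T\le\Lambda_0\le T$, at a cost of $\varepsilon/2$, for a constant $T$. This range has bounded $ds/s$-measure. On it, $L_0=e^{-\Lambda_0}+o(1)$, and in case (b), $L_1=e^{-\Lambda_1}+o(1)$ by (7). It remains to bound $(\Lambda_0-\Lambda_1)_+$ in (a) and $(\Lambda_1-\Lambda_0)_+$ in (b).

**Step 4: returning to Gibbs averages.** For any $\mathcal E(\xi)\ge0$, any $j\in\{1,2\}$, and any $s$ with $\Lambda_0(s)\le T$, we claim
$$M\,\mathbb E'\big[(1\wedge y)^j\mathcal E(\xi)\big]\le C_T\,\mathbb E'\sum_{k\le M}\Big(\frac{\mathcal Z(\xi_k)}{\mathcal Z_0}\Big)^j\mathcal E(\xi_k).\tag{8}$$
Indeed, $\mathcal Z_-=\mathcal Z_0-\mathcal Z(\xi_1)$ is independent of $\xi_1$ and satisfies $\mathbb E'e^{-s\mathcal Z_-}\ge e^{-2T}$. Hence $s\mathcal Z_-\le2T+1$ with probability at least $e^{-2T}/2$. On that event, $\mathcal Z(\xi_1)/\mathcal Z_0\ge(1\wedge s\mathcal Z(\xi_1))/(2T+2)$. Symmetry in $k$ proves (8).

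For $j=1$, the sum in (8) turns a conditional Gibbs average into an unconditional one. For $j=2$, it does the same for two configurations and inserts $\mathbf 1_{i\in S}$.

**Step 5: integration by parts.** The derivative of $\beta H(\sigma')$ in the unit direction defining $N_i(\sigma)$ is $\nu t\,r_i$ when $\sigma(i)=\sigma'(i)$. So for smooth $\Psi(\sigma,y)$ with $\Psi$ and $y\partial_y\Psi$ bounded, Gaussian integration by parts gives
$$\mathbb E'\langle N_i\Psi\rangle_\xi=\nu t\,\mathbb E'\big\langle\Psi(1-r_i)+r_i\,y\partial_y\Psi\big\rangle_\xi .$$
Equivalently,
$$\mathbb E'\langle\Psi-\nu y\partial_y\Psi\rangle_\xi=\mathbb E'\langle\Psi(1-N_i/t)\rangle_\xi+\nu\,\mathbb E'\big\langle(\Psi-y\partial_y\Psi)(1-r_i)\big\rangle_\xi .\tag{9}$$
For $u\in[0,1]$, take $\Psi=w_k^{1-u}(\log w_k)\,\chi(yw_k^{u\nu})$, set to zero when $w_k=0$. Then
$$\Psi-\nu y\partial_y\Psi=-\partial_u\big[w_k^{1-u}\chi(yw_k^{u\nu})\big].$$
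We have $\chi(x)\le1\wedge x$ and $0\le\chi(x)-x\chi'(x)\le(1\wedge x)^2$, as well as $\int_0^1w^{1-u}|\log w|\,du=|w-1|$. Integrating (9) over $u$ therefore gives
$$\Big|\mathbb E'\langle\chi(yw_k^\nu)\rangle_\xi-\mathbb E'\big[\chi(y)\langle w_k\rangle_\xi\big]\Big|\le C\,\mathbb E'\Big[(1\wedge y)\langle|N_i/t-1|\rangle_\xi+(1\wedge y)^2\langle1-r_i\rangle_\xi\Big].\tag{10}$$
Sum (10) over $O(M)$ columns. By (8), the total error is bounded, uniformly in the remaining range of $s$, by a random variable of mean at most $C_Te_i$.

In case (a), $\sum_k\mathbb E'[\chi(y)\langle w_k\rangle_\xi]=\Lambda_0$. The first inequality in (6) now completes the proof of (a).

In case (b), that sum is at most $\Lambda_0$. By (7) and (2), the columns with $|z_{ik}|>R$ contribute arbitrarily little to $\Lambda_1$ when $R$ is large. For the other $O(M)$ columns, we must also bound the gap in Jensen's inequality. Since $|\chi''|\le1$, for any $T'\ge1$,
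$$\chi(y\langle w_k^\nu\rangle_\xi)-\langle\chi(yw_k^\nu)\rangle_\xi\le\mathbf 1_{y>T'}+CT'^2(1\wedge y)^2\big\langle|w_i(k\mid\sigma)-w_i(k\mid\sigma')|\big\rangle_\xi .$$
By (5), $M\,\mathbb P'(y>T')\le2\Lambda_0(s/T')\le CT\,T'^{-\gamma}$, which is arbitrarily small for large $T'$. By (8), the second terms sum to an error of mean at most $Ce_i'(R)$. Choosing $T$, then $R$, then $T'$ proves (b). ∎

### A.5 Comparison with the reference system

For continuous $\varphi$ with $|\varphi(x,z)|\le C+q(z)/2$, define
$$\Gamma(\varphi)=\frac1n\sum_i\tau_i\Big[\log\Big(f(X_i)\int e^{(\varphi(X_i,z)-q(z))/\tau_i}\,dz\Big)-1\Big].$$

**Proposition 2.** *For every $\varepsilon>0$ there is a $\beta$ such that, for large $n$,*
$$\mathbb E\max_\Omega(G-\ell/\kappa)\ge F_0+n\Gamma(0)-\varepsilon n .$$

*Proof.* Take $W=I$, and place column $k$ in the cell of $X_k$, as (R1) permits. Call a cell *good* if it lies inside $D$ and inside one block. A good cell $a$ with center $x_a$ holds $n_a=(f(x_a)+o(1))\eta^dM$ rows and equally many columns. At most $n^{9/10}$ rows lie outside good cells.

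*A class of permutations.* Let $\rho_\alpha$ be the probability on $\{z\in\eta\mathbb Z^d:|z|\le1/\eta\}$ proportional to $e^{-q(z)/\tau_\alpha}$. For distinct good cells $a,b$ in block $\alpha$, set
$$n_{ab}=\big\lfloor\min(n_a,n_b)\,\rho_\alpha((x_b-x_a)/\delta)\big\rfloor .$$
Set $n_{ab}=0$ across blocks, and $n_{aa}=n_a-\sum_{b\ne a}n_{ab}$. This table is symmetric, so both its margins are $(n_a)$. Let $\mathcal C$ consist of the permutations that send exactly $n_{ab}$ rows of $a$ into $b$ and fix all rows outside good cells.

The class $\mathcal C$ is a product of classes $\mathcal C_\alpha$ over blocks. We have $|\mathcal C_\alpha|=\prod_a(n_a!)^2/\prod_{a,b}n_{ab}!$, where the products run over the good cells of $\alpha$. Apart from cells holding $o(n)$ rows, $n_{ab}/n_a=\rho_\alpha((x_b-x_a)/\delta)+o(1)$. Let $n_\alpha'$ count the rows in good cells of $\alpha$. Stirling's formula gives
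$$\sum_\alpha\tau_\alpha\log\frac{|\mathcal C_\alpha|}{M^{n_\alpha'}}=\sum_i\tau_i\Big[\log\Big(f(X_i)\,\eta^d\sum_ze^{-q(z)/\tau_i}\Big)-1\Big]+\sum_\alpha n_\alpha\,\mathbb E_{\rho_\alpha}q+o(n).$$
For $\sigma\in\mathcal C$, each $z_i(\sigma)$ is within $C\eta$ of the rescaled difference of cell centers. Fix $\eta$ small. Convergence of the Riemann sums and Lemma 1 show that $\mathcal C\subseteq\Omega$ and
$$\sum_\alpha\tau_\alpha\log\frac{|\mathcal C_\alpha|}{M^{n'_\alpha}}\ge n\Gamma(0)+\ell(\sigma)/\kappa-\varepsilon n/3\qquad(\sigma\in\mathcal C).\tag{11}$$

*Assigning the rows.* We assign the rows of good cells one at a time. Let $w_i(k\mid\sigma)$ be $M$ times the conditional probability that a uniform element of $\mathcal C$ sends $i$ to $k$, given the earlier assignments. For $i\in a$ and an unused $k\in b$, this probability is
$$\frac{\text{unused part of }n_{ab}}{(\text{free rows in }a)(\text{unused columns in }b)}\le\frac1{\text{free rows in }a}.$$
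Suppose a fraction $x$ of the rows in good cells is still free. At least half of these lie in cells with at least $xn_a/2$ free rows, and their weights are at most $C/x$. Among these rows, assign the one with the smallest $e_i$. Stop when $x\le(\log n)^{-3}$.

All these systems are $K$-admissible, with $K$ depending on $\eta$ but not on $\beta$. By Lemma 5 and the rough bound in Lemma 7(a), each has $F\ge E_*-C_\beta n$. Lemma 6 then gives $\sum_ie_i=o(n)$ at every step.

Fix $x_0>0$. While $x\ge x_0$, the chosen row has $e_i=o(1)$, so $\Delta\ge-o(1)$. The later steps lose at most $C_\beta nx_0\log(e/x_0)$ in total. As $x_0$ is arbitrary, the final system has $F\ge F_0-o(n)$.

Apply Lemma 6 again, now with $K'=C_0+1$, which does not depend on $\beta$. For a large enough constant $\beta$,
$$\mathbb E\max H\ge F-\mathbb E\,\mathrm{Ent}/\beta\ge F_0-\varepsilon n/3.\tag{12}$$

*Completing the permutation.* Complete the maximizer of $H$ to an element of $\mathcal C$. This changes at most $n_1=2n/\log^3n$ coordinates. Increments of $G$ between maps differing in $n_1$ coordinates have variance at most $Ct^2n_1$. Their expected maximum over all pairs of maps is therefore $O(t\sqrt{n_1n\log n})=o(n)$.

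The missing terms $\tau_i\log w_i$ are each $O(\log n)$, so they total $o(n)$. With them included, $\sum_i\tau_i\log w_i$ is the negative of the left side of (11). Combining (11) and (12) finishes the proof. ∎

**Proposition 3.** *Fix $\beta$, $\varphi$ as above, and $\varepsilon>0$. For large $n$ and all $W\in\mathcal W$,*
$$V:=\mathbb E\max\Big[G(\sigma)+\sum_i\big(\varphi(X_i,z_i(\sigma))-q(z_i(\sigma))\big)\Big]\le F_0+n\Gamma(\varphi)+\varepsilon n,$$
*where the maximum is over permutations with $\sum_i|z_i(\sigma)|^2\le n\log^2n$.*

*Proof.* Now place column $k$ in the cell containing $WY_k$. For each cell $b$ of $\mathbb R^d$, put
$$J_i(b)=\eta^d\sup_{z:\,X_i+\delta z\in b}e^{(\varphi(X_i,z)-q(z))/\tau_i},\qquad J_i=\sum_bJ_i(b).$$
As $\eta\to0$, $J_i$ tends uniformly to the integral in $\Gamma(\varphi)$. Let $u_b$ be the number of columns of $b$ not used by earlier rows. Give used columns weight zero. For an unused $k\in b$, set
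$$w_i(k\mid\sigma)=\frac{M\,J_i(b)}{J_i\,\max(u_b,\eta^{d+1}M)} .$$
In any order of assignment, these weights satisfy the hypotheses of Lemma 7(b), with $K$ depending on $\eta$.

*The final weights.* For every permutation $\sigma$,
$$\sum_i\tau_i\log w_i\ge\sum_i\big(\varphi(X_i,z_i)-q(z_i)\big)-\sum_i\tau_i\log J_i-\sum_i\tau_i\log\max\Big(\frac{u_{b(i)}}{\eta^dM},\eta\Big).\tag{13}$$
Here $b(i)$ is the cell of $\sigma(i)$, and $u_{b(i)}$ is evaluated when $i$ is assigned. The logarithms in the last sum are bounded.

If $\sum|z_i|^2\le n\log^2n$, all but $o(n)$ rows are interior and have $|z_i|\le\frac12\log^2n$. For these rows, $b(i)$ lies in the block of $i$. At a cost of $o(n)$, we may therefore replace $\tau_i$ in the last sum by the temperature of the block containing the center of $b(i)$, using $\tau_1$ for empty blocks.

If cell $b$ holds $y_b\eta^dM$ columns, then $u_b$ runs once through $1,\dots,y_b\eta^dM$. The logarithms for this cell sum to at most
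$$\eta^dM\big(y_b\log y_b-y_b+\eta+o(1)\big).$$
There are $O(n/(\eta^dM))$ occupied cells. By (R2) and $\|f\circ W^{-1}-f\|_{L^1}\to0$, we have $\eta^dM\sum_b|y_b-f(x_b)|=o(n)$, where $x_b$ is the center of $b$. Hence the last sum in (13) is at most $\sum_i\tau_i(\log f(X_i)-1)+C\eta n+o(n)$, with $C$ independent of $\eta$. For small $\eta$ and every order of assignment, we conclude that
$$V\le F_{\rm final}+n\Gamma(\varphi)+\varepsilon n/2.\tag{14}$$

*Choosing the order.* We may assume $V\ge F_0+n\Gamma(\varphi)$. Then (14), Lemma 5 and the bound $\Delta\le C$ show that every intermediate system, in every order, has $F\ge E_*-Cn$. By Lemmas 4 and 6, each such system satisfies
$$\sum_ie_i=o(n),\qquad\mathbb E\langle|S\triangle S^*|\rangle=o(n),\qquad\mathbb E\Big\langle\sum_j|z_j|^2\Big\rangle\le Cn.$$

We claim that $\sum_{i\text{ free}}e_i'(R)=o(n)$ for each fixed $R$. Within a cell, $\sum_k|w_i(k\mid\sigma)-w_i(k\mid\sigma')|$ is at most $C$ times the number of its columns used by exactly one of $\sigma,\sigma'$. Each such column is $\sigma(j)$ or $\sigma'(j)$ for an assigned $j\notin S$. By symmetry, it suffices to show that the expected number of pairs
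$$i\in S,\qquad j\notin S\text{ assigned},\qquad|z_{i\sigma(j)}|\le R+1$$
is $o(nM)$.

Each row belongs to at most $CM$ such pairs, by (R2) and injectivity of $\sigma$ on assigned rows. Discard all pairs containing a row that lies in $S\triangle S^*$, is not interior, or has $|z_j(\sigma)|>\frac12\log^2n$. The expected number of such rows is $o(n)$. A remaining pair would have $i\in S^*$ and $j\notin S^*$ in the same block, which is impossible. This proves the claim.

Fix $\varepsilon'>0$, and take the corresponding $R$ from Lemma 7(b). Always assign the free row with the smallest $e_i+e_i'(R)$. The first $(1-\varepsilon')n$ steps have $\Delta\le2\varepsilon'$, and the others have $\Delta\le C$. Thus $F_{\rm final}\le F_0+C\varepsilon'n$. Take $\varepsilon'$ small and use (14). ∎

### A.6 Proof of Theorem 1

Fix $\varphi$ as in the theorem. For small $s>0$, the function $\varphi_s=s\varphi+s^2q$ satisfies $|\varphi_s|\le C+q/2$. Choose $\beta$ from Proposition 2 with $\varepsilon=s^2$. Everything below holds with probability tending to one.

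Since $\hat\sigma\in\Omega$, Lemma 1 gives $\sum_i|Z_i|^2\le Cn\log^{3/2}n$. Both empirical measures are within Wasserstein distance $o(\delta)$ of $\mu$. So $\hat W$ moves $\mu$ by at most $n^{-1/5}$, and there is a $W\in\mathcal W$ within $1/n$ of $\hat W$. For this $W$, the vectors $z_i=z_i(\hat\sigma)$ satisfy $\max_i|z_i-Z_i|\to0$. By Lemma 1,
$$\ell(\hat\sigma)/\kappa\ge(1-s^2)\sum_iq(z_i)-o(n).$$
On $\Omega$, the error in (1) is $o(\kappa n)$. Optimality of $\hat\sigma$, Lemma 3 and Proposition 2 give
$$\Xi(\hat\sigma)/\kappa-\ell(\hat\sigma)/\kappa\ge F_0+n\Gamma(0)-2s^2n.\tag{15}$$
Lemma 3, a union bound over $\mathcal W$, and Proposition 3 give
$$\Xi(\hat\sigma)/\kappa+s\sum_i\varphi(X_i,z_i)-(1-s^2)\sum_iq(z_i)\le F_0+n\Gamma(\varphi_s)+2s^2n.\tag{16}$$
On subtracting, the unknown value $F_0$ cancels:
$$\frac sn\sum_i\varphi(X_i,z_i)\le\Gamma(\varphi_s)-\Gamma(0)+5s^2 .$$
Let $\zeta\sim\mathcal N(0,\Sigma^{-1})$. Taylor expansion and Lemma 2 give
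$$\Gamma(\varphi_s)-\Gamma(0)=\frac1n\sum_i\tau_i\log\mathbb E_\zeta\,e^{\varphi_s(X_i,\sqrt{\tau_i}\zeta)/\tau_i}=s\,\mathbb E\varphi(X,Z)+O(s^2)+o(1).$$
Divide by $s$, let $s\to0$, and repeat with $-\varphi$. This proves convergence for $(X_i,z_i)$. Convergence for all such $\varphi$ is convergence in Wasserstein 2-distance, so we may replace $z_i$ by $Z_i$.

For the optimal value, use (15) and (16) with $\varphi=0$, together with Lemmas 5 and 6. They give $\Xi(\hat\sigma)-\ell(\hat\sigma)=\kappa E_*+O(\kappa n)$. By Lemma 2,
$$\kappa E_*=t\sum_i\sqrt{\lambda_i}\sim\sqrt{(4-d)/2}\;\mathbb E\sqrt{\lambda(X)}\;n^{3/2}\sqrt{\log n}.$$
Finally, $\|\mathbf A-\mathbf B^\sigma\|_F^2=2\sum_{i<j}(A_{ij}+B_{ij}-2A_{ij}B_{ij}^\sigma)$. Substitute (1), and note that the terms linear in $\bar{\mathbf A}$ or $\bar{\mathbf B}$ that do not involve $\sigma$ are $O_{\mathbb P}(n)$. ∎

### A.7 Proof of Corollary 1

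With probability tending to one, $\hat{\mathbf X}\hat{\mathbf X}^\top$ is the best rank-$d$ approximation of $\mathbf A$. Hence $\|\hat{\mathbf X}\hat{\mathbf X}^\top-\mathbf P\|_F=O_{\mathbb P}(\sqrt n)$. By (3), which holds in every dimension,
$$\min_W\|\hat{\mathbf X}W-\mathbf X\|_F=O_{\mathbb P}(1),\tag{17}$$
and likewise for $\mathbf Y$. Since $\sqrt n\,\delta\to\infty$, we may replace the embeddings by the true positions. The transport claim then follows from (R1).

Let $\mathbf V$ have rows $\hat WY_{\hat\sigma(i)}$, and let $\mathbf U=\mathbf V-\mathbf X$. Theorem 1 gives
$$\mathbf U^\top\mathbf U/\kappa\xrightarrow{\ \mathbb P\ }\mathbb E\tau(X)\,\Sigma^{-1},\qquad\mathbf U^\top\mathbf V=o_{\mathbb P}(n\delta).$$
Let $O\in\mathcal O_d$ minimize $\|\mathbf VO-\mathbf X\|_2$. Then $\|\mathbf V(O-I)\|_2\le2\|\mathbf U\|_2$, so $\|O-I\|_2=O_{\mathbb P}(\delta)$. In the Gram matrix of $\mathbf U+\mathbf V(O-I)$, the cross terms are therefore $o_{\mathbb P}(\kappa)$. It follows that $\|\mathbf VO-\mathbf X\|_2^2=\|\mathbf U\|_2^2+o_{\mathbb P}(\kappa)$, which proves the first claim. Positivity follows from Lemma 2. ∎

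### A.8 Proof of Theorem 2

Let $d\le3$. A fixed point of $\hat\sigma$ has $Z_i=\delta^{-1}(\hat W-I)X_i$. All such pairs $(X_i,Z_i)$ therefore lie in one $d$-dimensional subspace of $\mathbb R^{2d}$. The limit in Theorem 1 has a density, and the set of these subspaces is compact. By weak convergence, the largest empirical mass of any such subspace tends to zero.

For the other claims, suppose $\rho\ge1/n$ and $n\rho^d\to0$, and fix $\varepsilon>0$. We show that, with probability tending to one, no permutation moving $\varepsilon n$ or more vertices satisfies
$$\min_W\sum_i|WX_{\sigma(i)}-X_i|^2\le n\rho^2 .$$
Such a permutation has at least $\varepsilon n/2$ moved vertices with displacement at most $\rho\sqrt{2/\varepsilon}$. Among the corresponding pairs $(i,\sigma(i))$, we can select $k=\lceil\varepsilon n/6\rceil$ disjoint ones. Round $W$ to a $1/n$-net of $\mathcal O_d$. Disjoint pairs are independent and $f$ is bounded, so the probability that such a family exists is at most
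$$n^C\frac{(Cn^2\rho^d)^k}{k!}\le n^C(C'n\rho^d)^k\to0 .$$

By Proposition 1 and (3), this applies to $\hat\sigma$ with $\rho=C(\log n/n)^{1/4}$ when $d\ge5$.

For $\tilde\sigma$, compare its objective with that of the identity. By (17) and the triangle inequality, $\min_W\|\mathbf X-\mathbf X^{\tilde\sigma}W\|_F=O_{\mathbb P}(1)$. We may then take $\rho=n^{-2/5}$ when $d\ge3$. ∎

## References

1. V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.*, 2016.
2. A. Athreya, Z. Lubberts, Y. Park and C. E. Priebe. Euclidean mirrors and dynamics in network time series. *J. Amer. Statist. Assoc.*, 2025.
3. E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.*, 2006.
4. S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
5. S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
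6. T. Chen, M. Sharifi Kiasari, A. Athreya, S. Yu, Y. Park, C. Priebe, V. Lyzinski and Z. Lubberts. Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072.
7. M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
8. J. Ding, H. Du and S. Gong. A polynomial-time approximation scheme for the maximal overlap of two independent Erdős–Rényi graphs. arXiv:2210.07823.
9. H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077.
10. H. Du, S. Gong and R. Huang. The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590.
11. M. Even, L. Ganassali, J. Maier and L. Massoulié. Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes–Wasserstein problem. arXiv:2405.14532.
12. D. E. Fishkind et al. The phantom alignment strength conjecture. arXiv:2103.00624.
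13. N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 2015.
14. S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A*, 1998.
15. B. Hajek. Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory*, 1990.
16. D. Huang, A. Jiao, S. Li and Z. Li. Graph matching in random geometric graphs I: efficient algorithms. arXiv:2610.16675. See also Part II, arXiv:2612.38487.
17. T. Qi, V. Andersson, P. Viechnicki and V. Lyzinski. Asymptotically perfect seeded graph matching without edge correlation (and applications to inference). arXiv:2506.02825.
18. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
19. L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.
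20. H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662.
21. Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.
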